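\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE\bf On the polynomial convergence of Lurye systems with integrators and convex potentials: one phase determines the dimension-free exponent}
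\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines the worst-case convergence exponent of a class of discrete-time Lurye systems. The linear part is multivariable, rational, strictly proper, and stable apart from a simple pole at $z=1$. The nonlinearity is the gradient of an $L$-smooth convex potential that has a minimiser. The worst case is dimension-free: each channel takes values in a Hilbert space. We show that the potential tends to its minimum along every trajectory if and only if the integrator gain $K$ satisfies $K+K^\top>0$ and a Zames--Falb multiplier exists. The worst-case gap after $N$ steps is then $N^{-\gamma(\theta)+o(1)}$, where $\theta$ is the largest phase of $K$ and the function $\gamma$ is the same for all systems. This function is characterised exactly by multipliers acting in logarithmic time. It satisfies $\gamma(0)=1$ and $\cos\theta<\gamma(\theta)\le(1+\frac2\pi\tan^2\theta)^{-1/2}$ for $\theta>0$. In this setting, therefore, any asymmetry of $K$ destroys the $1/N$ rate and allows unbounded trajectories, although the loop is time-invariant and free of noise.
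\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{requency-domain} methods give a detailed account of feedback systems that converge exponentially, and a much less detailed one of those that do not. In the first case, one multiplies all signals by $\rho^{-k}$. Linear time-invariant (LTI) systems remain LTI under this weighting, so integral quadratic constraints (IQCs) \cite{MR97} and Zames--Falb multipliers \cite{ZF68,WB68} certify the rate $\rho$ \cite{LRP16,BLR15,HS16,MSE21}. Su, Zhao and Khong \cite{SZK22} carried this method over to open-loop unbounded systems by means of a homotopy in the directed gap. They closed by asking for other weightings that would establish sub-exponential rates.

The basic case in which such rates occur is an integrator in feedback with the gradient of a convex potential $f$. The gradient may be arbitrarily flat, so no $\rho<1$ works for the whole class. First-order optimisation methods are loops of this kind, and so is integral control through a saturation. Multipliers are known to prove stability in the presence of an integrator \cite{JM00}, and the example of gradient descent suggests that $f-\min f$ should then decay like $1/N$. Gradient descent, however, has a symmetric integrator gain. In a multivariable control loop this gain is a product of plant and controller matrices, and it is usually not symmetric.

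The aim of this note is to find the exact worst-case exponent for an arbitrary integrator gain $K$ and arbitrary additional stable dynamics. As is usual for first-order methods, the worst case is taken over all dimensions. We prove that the exponent of a convergent loop depends on a single number, the largest phase $\theta$ of $K$ in the sense of \cite{WCKQ20}. It equals $1$ only if $K$ is symmetric. The appropriate weighting is exponential in $\log k$, and the appropriate multipliers compare times whose ratio is fixed. Thus two families of multipliers are involved: the classical one decides whether the loop converges, and the logarithmic one decides how fast.

Among earlier works, \cite{FRMP18} derives sublinear upper bounds for optimisation algorithms from IQCs and time-dependent Lyapunov functions. Performance estimation \cite{DT14,THG17} computes the dimension-free worst case for one horizon at a time, and we use its interpolation conditions. A non-symmetric gain in gradient descent can be viewed as a relative gradient error. For such errors, \cite{VG25} bounds the smallest squared gradient norm by $O(1/N)$ times the initial gap. The usual descent argument also gives an $O(1/N)$ gap, with a constant that involves the radius of the initial sublevel set. Neither bound controls the gap at that rate in terms of the initial distance to a minimiser, and our results show that this is impossible for non-symmetric $K$. For symmetric gradient flows, finer differences between finite and infinite dimension are studied in \cite{SW23}.

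Several tools are borrowed. Kharitenko and Scherer \cite{KS22} proved that the Zames--Falb test for a stable LTI system becomes necessary once the dimension is lifted; without lifting it is not necessary \cite{Kha26}. Our convergence criterion adapts their duality argument and the homotopy of \cite{MR97} to integrators. Rotating worst-case trajectories have been used for the heavy-ball method \cite{GTD25,Her26}; ours rotate in logarithmic time. The weights used to pass to a scaling limit follow a device of Patterson \cite{Pat76}. The contributions, all in the dimension-free setting, are as follows.
\begin{itemize}
\item We show that every robustly convergent loop of the above kind has worst-case gap $N^{-\gamma(\theta)+o(1)}$, and we give a necessary and sufficient condition for robust convergence.
\item We characterise $\gamma$ by a frequency-domain inequality in logarithmic time and bound it on both sides. We do not obtain a closed form.
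\item For every such loop with $K\neq K^\top$, we construct an unbounded trajectory that attains the exponent. Over a horizon $N$, any slower decay than allowed is excluded, and any exponent above $\gamma(\theta)$ is already violated in dimension $O(\log N)$.
\end{itemize}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:rate} states the two main theorems and proves the first. Section~\ref{sec:mult} gives the multiplier characterisation and proves the second. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}

Let $j$ be the imaginary unit, $\T$ the unit circle, and $\He(X):=X+X^*$. Let $\Hs$ be a real, separable, infinite-dimensional Hilbert space. Real matrices act on $\Hs^p$ through their Kronecker product with the identity. We write $|\cdot|$ for the norm of a vector. We write $\|\cdot\|$ for $\ell_2$, $L^2$ and operator norms, and for the total variation of a measure. The operator $P_N$ truncates a signal after time $N$, and $\delta_\omega$ is the unit mass at $\omega$. The letter $C$ denotes positive constants that may change from line to line.

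For $K\in\R^{p\times p}$ with $K+K^\top>0$, the \emph{largest phase} of $K$ is
\[
\theta(K):=\max_{0\ne v\in\C^p}|\arg v^*Kv|\in[0,\pi/2).
\]
It vanishes if and only if $K=K^\top$.

\subsection{Open-loop systems}

The LTI system has input and output in $\Hs^p$ and is given by
\begin{equation}\label{eq:sys}
x_{k+1}=x_k-Ku_k,\qquad \xi_{k+1}=A_s\xi_k+B_su_k,\qquad y_k=x_k+C_s\xi_k,
\end{equation}
where $K,A_s,B_s,C_s$ are real matrices and $A_s$ is Schur stable. Its transfer function is
\[
G(z)=-\frac{K}{z-1}+C_s(zI-A_s)^{-1}B_s .
\]
Every square, strictly proper, real-rational $G$ that is stable apart from a simple pole at $1$ has this form.

For $L>0$, let $\F_L$ be the set of convex $f:\Hs^p\to\R$ with $L$-Lipschitz gradient and $f(0)=\min f=0$. Placing a minimiser at the origin loses no generality, since $x$ can be translated. The next lemma is the interpolation theorem of \cite{THG17}, for an arbitrary index set.

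\begin{lemma}\label{lem:int}
Let $f\in\F_L$, let $(y_i)$ be a family of points, and put
\begin{equation}\label{eq:qF}
u_i=\nabla f(y_i),\qquad q_i=y_i-u_i/L,\qquad F_i=f(y_i)-|u_i|^2/(2L).
\end{equation}
Then, for all indices $i,l$,
\begin{equation}\label{eq:int}
F_l\ge F_i+\ip{u_i}{q_l-q_i},\qquad 0\le F_i\le\ip{u_i}{q_i}.
\end{equation}
Conversely, every family $(q_i,u_i,F_i)$ with $\sup_i|u_i|<\infty$ that satisfies \eqref{eq:int} arises through \eqref{eq:qF} from some $f\in\F_L$.
\end{lemma}

\begin{proof}
The first inequality restates $f(y_l)\ge f(y_i)+\ip{u_i}{y_l-y_i}+|u_l-u_i|^2/(2L)$ \cite[Theorem~2.1.5]{Nes04}. The others follow by taking one of the two points to be $0$. Conversely, the function
$\varphi(q):=\max\{0,\sup_i(F_i+\ip{u_i}{q-q_i})\}$
is convex and Lipschitz, with $\varphi(0)=0$, $\varphi(q_i)=F_i$ and $u_i\in\partial\varphi(q_i)$. Its Moreau envelope $f(y):=\min_q\{\varphi(q)+\frac L2|y-q|^2\}$ belongs to $\F_L$. At $y=q_i+u_i/L$ the minimum is attained at $q_i$, which gives \eqref{eq:qF}.
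\end{proof}

\subsection{Closed-loop systems}

A \emph{trajectory} is a solution of \eqref{eq:sys} for $k\ge0$, from any initial state, with $u_k=\nabla f(y_k)$ for some $f\in\F_L$.

\begin{definition}
The loop is \underline{robustly convergent} over $\F_L$ if $f(y_k)\to0$ along every trajectory. Its \underline{worst-case gap} at time $N$ is
\[
\E_N:=\sup\{f(y_N):\ f\in\F_L,\ |x_0|^2+|\xi_0|^2\le1\}.
\]
\end{definition}

Each $\E_N$ is finite because $|\nabla f(y)|\le L|y|$. Three operations produce new trajectories.
\begin{itemize}
\item A trajectory over any separable real Hilbert space can be embedded in $\Hs$, by composing $f$ with the orthogonal projection.
\item A trajectory can be multiplied by $c>0$, with $f$ replaced by $c^2f(\cdot/c)$.
\item Countably many trajectories with square-summable initial states have a \emph{direct sum}. This is a trajectory over $\bigoplus_i\Hs\cong\Hs$ with potential $\sum_if_i(y^i)\in\F_L$.
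\end{itemize}

Let $\mathcal M$ be the set of Zames--Falb multipliers
\[
M(z)=\sum_{i\in\Z}m_i(1-z^{-i}),\qquad m_i\ge0,
\]
with finitely many non-zero $m_i$. Since $M(1)=0$, the singularity of $MG$ at $z=1$ is removable.

\section{Main results}

We first define the exponent. Fix $\theta\in[0,\pi/2)$ and put $\tau=\tan\theta$. For a finite signed measure $\mu$ on $\R$ and $b>0$, let
\begin{gather*}
h_\mu(s):=\int(\cos\omega s+\tau\sin\omega s)\,d\mu(\omega),\qquad
J(\mu):=\int\frac{\tau\omega-1}{1+\omega^2}\,d\mu(\omega),\\
D_{b,\mu}(r):=\int_0^r\big(e^sh_\mu(s)-e^{-s/b}h_\mu(0)\big)\,ds .
\end{gather*}

\begin{definition}\label{def:gamma}
A number $b>0$ is \underline{admissible} for $\theta$ if some probability measure $\mu$ on $\R$ satisfies
\begin{equation}\label{eq:adm}
J(\mu)\ge b\qquad\text{and}\qquad D_{b,\mu}(r)\ge0\quad\text{for all }r\ge0 .
\end{equation}
Let $b^\star(\theta)$ be the supremum of the admissible numbers, or $0$ if there are none, and set
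\[
\gamma(\theta):=\frac1{1+2b^\star(\theta)} .
\]
\end{definition}

Both conditions in \eqref{eq:adm} persist when $b$ decreases, so every $b\in(0,b^\star)$ is admissible. The integrand of $J$ is bounded, so $\gamma\in(0,1]$.

\begin{remark}
Definition~\ref{def:gamma} describes self-similar solutions of $\dot X=-K\nabla f(X)$. Along these, $f$ decays like $t^{-\beta}$ and $|X|$ grows like $t^{(1-\beta)/2}$, where $\beta=1/(1+2b)$. The measure $\mu$ is the spectrum of the normalised gradient in logarithmic time. The condition on $D_{b,\mu}$ expresses convexity between two points of the solution. The condition on $J$ expresses convexity between a point of the solution and the minimiser.
\end{remark}

Margins in \eqref{eq:adm} will be measured against
\[
w_b(r):=D_{b,\delta_0}(r)=(e^r-1-r)+b\,(e^{-r/b}-1+r/b).
\]
Both brackets are non-negative. The elementary inequalities $y-1-\log y\ge(\sqrt y-1)^2$ and $e^s\min\{|s|,1\}\le2|e^s-1|$ give, for all $r\in\R$,
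\begin{equation}\label{eq:w}
w_b(r)\ge b\,(e^{-r/(2b)}-1)^2,\qquad
\Big|\int_0^re^s\min\{|s|,1\}\,ds\Big|\le2w_b(r).
\end{equation}

\subsection{Robust polynomial convergence}\label{sec:rate}

\begin{theorem}\label{th:main}
Consider \eqref{eq:sys} and let $L>0$. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the loop is robustly convergent over $\F_L$;
\item $K+K^\top>0$, and some $M\in\mathcal M$ satisfies
\begin{equation}\label{eq:fdi}
\He\big(M(z)(G(z)-I/L)\big)<0\qquad\text{for all }z\in\T .
\end{equation}
\end{enumerate}
Suppose that they hold, and let $\gamma=\gamma(\theta(K))$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $\E_N=N^{-\gamma+o(1)}$ as $N\to\infty$, and every trajectory satisfies $|y_k|\le k^{(1-\gamma)/2+o(1)}$.
\item If $K\ne K^\top$, then $\gamma<1$ and there is a trajectory with
\[
f(y_k)=k^{-\gamma+o(1)},\qquad |y_k|=k^{(1-\gamma)/2+o(1)} .
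\]
\item If $K\ne K^\top$ and $\beta>\gamma$, there is a constant $C$ with the following property. For each $N\ge2$ there is a trajectory with $\R^d$ in place of $\Hs$, where $d\le C\log N$, such that $|x_0|^2+|\xi_0|^2\le1$ and $f(y_N)\ge N^{-\beta}/C$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:gamma}
The function $\gamma$ is continuous and non-increasing on $[0,\pi/2)$, and $\gamma(0)=1$. For $0<\theta<\pi/2$,
\begin{equation}\label{eq:bounds}
\cos\theta=\frac1{\sqrt{1+\tan^2\theta}}<\gamma(\theta)\le\frac1{\sqrt{1+\frac2\pi\tan^2\theta}} .
\end{equation}
\end{theorem}

Theorem~\ref{th:gamma} is proved in Section~\ref{sec:mult}, without using Theorem~\ref{th:main}. The proof of Theorem~\ref{th:main} rests on five lemmas. The first two establish the equivalence.

\begin{lemma}\label{lem:energy}
Let $K+K^\top>0$. If $L$ is small enough, or if \eqref{eq:fdi} holds for some $M\in\mathcal M$, then every trajectory has $u,\xi\in\ell_2$ and $f(y_k)\to0$. Under \eqref{eq:fdi} there is also a constant $C_0$ such that every trajectory satisfies
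\begin{equation}\label{eq:tail}
\sum_{i\ge k}|u_i|^2\le C_0\big(f(y_k)+|\xi_k|^2\big),\qquad k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: an estimate for square-summable solutions.} Drive \eqref{eq:sys} by $u+e$, where $u_k=\nabla f(y_k)$ and $e$ is finitely supported. Suppose that $u\in\ell_2$. Then $\xi$ and the increments of $y$ are in $\ell_2$. By convexity,
\[
|f(y_{k+1})-f(y_k)|\le(|u_k|+|u_{k+1}|)\,|y_{k+1}-y_k|,
\]
so $f(y_k)$ has a limit. The limit is $0$, because $f(y_k)\le|u_k||y_k|$, $|y_k|=O(\sqrt k)$ and $u\in\ell_2$.

Assume \eqref{eq:fdi}. Define $q_k,F_k$ by \eqref{eq:qF} for $k\ge0$. For $k<0$ put $q_k=q_0$, $F_k=F_0$ and $u_k=e_k=0$. By \eqref{eq:int}, $\ip{u_k}{q_k-q_{k-i}}\ge F_k-F_{k-i}$ for $k\ge0$ and $i\in\Z$. Summing, and using $0\le F_k\to0$, we obtain
\[
\ip{u}{Mq}\ge-F_0\sum_{i>0}i\,m_i .
\]
On the other hand, $q-q_0=(G-I/L)u+Ge+d$, where $d_k=C_s(A_s^k-I)\xi_0+u_0/L$ for $k\ge0$ and $d_k=0$ for $k<0$. Since $M$ annihilates constants, $\|Md\|\le C(|\xi_0|+|u_0|)$. The operator $MG$ is bounded, so Parseval's identity and \eqref{eq:fdi} give, for some $\epsilon>0$,
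\[
\ip{u}{Mq}\le-\epsilon\|u\|^2+C\|u\|\,(\|e\|+|\xi_0|+|u_0|).
\]
As $F_0\le f(y_0)$ and $|u_0|^2\le2Lf(y_0)$, it follows that
\begin{equation}\label{eq:apriori}
\|u\|^2\le C_0\big(f(y_0)+|\xi_0|^2+\|e\|^2\big),
\end{equation}
where $C_0$ depends only on \eqref{eq:sys}, $L$ and $M$.

\emph{Step 2: small slopes.} Call $l>0$ \emph{good} if $u\in\ell_2$ for all $f\in\F_l$ and all initial states, with $e=0$. Let $K+K^\top\ge2\delta I$ with $\delta>0$. For $f\in\F_l$ we have $|\nabla f(x_k)-u_k|\le l|C_s\xi_k|$. Hence
\[
f(x_{k+1})\le f(x_k)-\delta|u_k|^2+Cl\,(|\xi_k|^2+|u_k|^2),
\]
with $C$ independent of $l$. Summing, and using $\|P_N\xi\|^2\le C(|\xi_0|^2+\|P_Nu\|^2)$, shows that all small $l$ are good. Together with the start of Step 1, this proves the claim for small $L$.

\emph{Step 3: homotopy.} Assume \eqref{eq:fdi}, let $l\le L$ be good, and put $\eta=(2C_0)^{-1/2}$. Take a trajectory with $f\in\F_{(1+\eta)l}$, and let $u'=u/(1+\eta)$. Consider the loop with the same initial state, potential $f/(1+\eta)\in\F_l$, and input $e=\eta P_Nu'$. Its gradient signal equals $u'$ up to time $N$. That signal is in $\ell_2$, because $l$ is good and $e$ eventually vanishes. By \eqref{eq:apriori},
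\[
\|P_Nu'\|^2\le C_0\big(f(y_0)+|\xi_0|^2\big)+\tfrac12\|P_Nu'\|^2
\]
for every $N$. Thus $(1+\eta)l$ is good, and after finitely many steps $L$ is good. Applying \eqref{eq:apriori} with $e=0$ and initial time $k$ gives \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:nec}
In Theorem~\ref{th:main}, \textup{(i)} implies \textup{(ii)}.
\end{lemma}

\begin{proof}
Let $v\in\R^p$ and $w\in\Hs$ be unit vectors, and put $g(z)=v^\top G(z)v$. Suppose that $z_0\ne1$ is real, is not an eigenvalue of $A_s$, and satisfies $g(z_0)\ge1/L$. Then
\begin{equation}\label{eq:mode}
f(y)=\frac{|v^\top y|^2}{2g(z_0)},\quad u_k=z_0^k\,vw,\quad x_k=\frac{Ku_k}{1-z_0},\quad \xi_k=(z_0I-A_s)^{-1}B_su_k
\end{equation}
is a trajectory with $f(y_k)=g(z_0)z_0^{2k}/2$. If $v^\top Kv<0$, we can take $z_0>1$ close to $1$, and (i) fails. If $v^\top Kv=0$, take $f(y)=L|v^\top y|^2/2$ and $\xi_0=(I-A_s)^{-1}B_svw$, and choose $x_0$ so that $v^\top y_0=w/L$. Then $u_k=vw$ for all $k$, and (i) fails again. So (i) implies $K+K^\top>0$.

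Now suppose that no $M\in\mathcal M$ satisfies \eqref{eq:fdi}. Put $H_i(z)=(1-z^{-i})(G(z)-I/L)$. In the space of continuous Hermitian matrix functions on $\T$, the convex cone generated by the $\He(H_i)$ misses the open cone of negative definite functions. The Hahn--Banach and Riesz theorems give a non-zero positive semidefinite matrix measure $\Sigma$ with $\re\int\tr(H_i\,d\Sigma)\ge0$ for all $i\in\Z$. Write $d\Sigma=SS^*d\sigma$, where $\sigma=\tr\Sigma$ and $S(z)\in\C^{p\times p}$.

Regard $L^2(\sigma;\C^{1\times p})$ as a real Hilbert space, and the rows of $S$ as $p$ of its elements. For $k\in\Z$ define
\[
u_k=z^kS,\qquad x_k=x_0-K\,\frac{z^k-1}{z-1}\,S,\qquad \xi_k=(zI-A_s)^{-1}B_sz^kS .
\]
These sequences satisfy \eqref{eq:sys}. Put $q_k=y_k-u_k/L$, and choose $x_0$ so that $q_0=0$. Then $q_k-q_{k-i}=H_iz^kS$, so $\ip{u_k}{q_k-q_{k-i}}\ge0$ for all $k$ and $i$. Hence $q_k$ is the projection of $y_k$ onto the closed convex hull $\mathcal Q$ of $\{q_i\}$. The function $f=\frac L2\dist(\cdot,\mathcal Q)^2$ lies in $\F_L$ and has $\nabla f(y_k)=u_k$. Since $f(y_k)=\sigma(\T)/(2L)>0$ for all $k$, (i) fails.
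\end{proof}

The next lemma extracts a self-similar solution from any slowly decaying trajectory.

\begin{lemma}\label{lem:limit}
Assume \textup{(ii)} of Theorem~\ref{th:main}. For a given trajectory, let
\[
\beta:=\sup\Big\{\beta'\ge0:\ \sum_k(k+1)^{\beta'}|u_k|^2<\infty\Big\}.
\]
Then $\beta\ge\gamma(\theta(K))$.
\end{lemma}

\begin{proof}
The set contains $0$ by Lemma~\ref{lem:energy}. We may assume $\beta<1$. Put $a=(1-\beta)/2\in(0,\frac12]$ and $\tau=\tan\theta(K)$. For $t\in[k+1,k+2)$ define
\[
U(t)=u_k,\quad Y(t)=y_k,\quad V(t)=f(y_k),\quad X(t)=x_k-x_0-(t-k-1)Ku_k .
\]
Then $X$ is continuous, $X(1)=0$ and $\dot X=-KU$. By Lemma~\ref{lem:energy}, both $U$ and $Y-X-x_0$ belong to $L^2(1,\infty)$.

\emph{Step 1: weights.} For integers $n\ge2/a$ and numbers $T_n\ge1$, let
\[
\psi_n(t)=t^{-a}\min\{t,T_n^2/t\}^{1/n},\qquad Z_n^2=\int_1^\infty\psi_n(t)^2\,t\,|U(t)|^2\,dt .
\]
The weight $t\psi_n^2$ equals $t^{\beta+2/n}$ up to $T_n$, and is a multiple of $t^{\beta-2/n}$ afterwards. So $Z_n$ is finite, and we can choose $T_n$ such that $Z_n\ge n$. Each $\psi_n$ is decreasing, is at most $t^{-a/2}$, and satisfies $|t\psi_n'/\psi_n+a|=1/n$ almost everywhere.

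In the logarithmic time $\varrho=\log t$, define
\[
\mathbf u_n(\varrho)=\psi_n(t)\,t\,U(t)/Z_n,\qquad \mathbf x_n(\varrho)=\psi_n(t)X(t)/Z_n,
\]
and extend both by zero to $\varrho<0$. Then $\|\mathbf u_n\|=1$ and $\mathbf x_n'=(t\psi_n'/\psi_n)\mathbf x_n-K\mathbf u_n$. Variation of constants and Young's inequality give $\|\mathbf x_n\|\le2\|K\|/a$. Hence $\mathbf x_n\in H^1(\R)$ and
\begin{equation}\label{eq:dyn}
\|\mathbf x_n'+a\mathbf x_n+K\mathbf u_n\|\to0 .
\end{equation}

\emph{Step 2: three inequalities.} Put $\Phi_n=Z_n^{-2}\int_1^\infty\psi_n^2V\,dt$. Convexity gives $V\le\ip UY$. By the Cauchy--Schwarz inequality, $\int\psi_n^2|U||Y-X-x_0|\,dt=O(1)$ and $\int\psi_n^2|U||x_0|\,dt=O(Z_n)$. Therefore
\begin{equation}\label{eq:lim1}
\Phi_n\le\ip{\mathbf u_n}{\mathbf x_n}+o(1).
\end{equation}
In particular, $\Phi_n$ is bounded.

By \eqref{eq:tail}, $\int_t^\infty|U|^2\le C_0(V(t)+|\xi_k|^2)$ for $t\in[k+1,k+2)$. Multiply by $\psi_n(t)^2$ and integrate. Since $\int_1^s\psi_n^2\ge(s-1)\psi_n(s)^2$, we get $Z_n^2-\|u\|^2\le C_0(Z_n^2\Phi_n+\|\xi\|^2)$. Thus
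\begin{equation}\label{eq:lim2}
\liminf_n\Phi_n>0 .
\end{equation}

Fix $r\in\R$. For $t\ge\max\{1,e^{-r}\}$, convexity gives
\[
V(e^rt)-V(t)\ge\ip{U(t)}{Y(e^rt)-Y(t)} .
\]
Multiply by $\psi_n(t)^2/Z_n^2$ and integrate. Replacing $Y$ by $X+x_0$ costs $O(Z_n^{-2})$, and so does changing a domain of integration by a fixed bounded interval. Moreover, $\psi_n(t)/\psi_n(e^rt)\to e^{ar}$ uniformly in $t$. Since $2a-1=-\beta$, we obtain
\begin{equation}\label{eq:lim3}
(e^{-\beta r}-1)\Phi_n\ge e^{ar}\ip{\mathbf u_n}{\mathbf x_n(\cdot+r)}-\ip{\mathbf u_n}{\mathbf x_n}+o(1).
\end{equation}

\emph{Step 3: reduction to the largest phase.} Let $v_n(\omega)$ be the unitary Fourier transform of $K^{-1}\mathbf x_n$, and put $s_n=v_n^*Kv_n$. Expanding in an orthonormal basis of $\Hs$ shows that $|\im s_n|\le\tau\re s_n$. Also, $\re s_n$ is even and $\im s_n$ is odd. Let $g_n=\re s_n-\tau^{-1}\im s_n$, or $g_n=s_n$ if $\tau=0$. Then $0\le g_n\le2\re s_n$. Whenever $E(-\omega)=\overline{E(\omega)}$ and $Es_n$ is integrable, parity gives
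\[
\int Es_n\,d\omega=\int\re[(1-j\tau)E]\,g_n\,d\omega .
\]
By \eqref{eq:dyn}, the positive measures $d\mu_n=(a^2+\omega^2)g_n\,d\omega$ have bounded mass. By \eqref{eq:dyn} and Plancherel's theorem,
\[
\ip{\mathbf u_n}{\mathbf x_n(\cdot+r)}=-\int(a-j\omega)e^{j\omega r}s_n\,d\omega+o(1)
=-\int\re\frac{(1-j\tau)e^{j\omega r}}{a+j\omega}\,d\mu_n+o(1).
\]
The last integrand is continuous and vanishes at infinity. Pass to a subsequence along which $\mu_n\to\mu$ vaguely and $\Phi_n\to\Phi$. Then \eqref{eq:lim1}--\eqref{eq:lim3} become
\[
0<\Phi\le\int\frac{\tau\omega-a}{a^2+\omega^2}\,d\mu,\qquad
\int_0^r\big(e^{as}h_\mu(s)-\beta\Phi e^{-\beta s}\big)ds\ge0\quad(r\in\R).
\]
The first relation shows that $\mu\ne0$. The second holds for both signs of $r$, so its integrand vanishes at $s=0$. That is, $\beta\Phi=\mu(\R)$, and in particular $\beta>0$. The image of $\mu/\mu(\R)$ under $\omega\mapsto\omega/a$ now satisfies \eqref{eq:adm} with $b=a/\beta$. Hence $\beta=1/(1+2b)\ge\gamma(\theta(K))$.
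\end{proof}

A measure satisfying \eqref{eq:adm} may describe a solution that is too rough to be sampled. We therefore remove its high frequencies first.

\begin{lemma}\label{lem:reg}
Let $0<b<b^\star(\theta)$. There exist $\epsilon>0$ and a compactly supported probability measure $\mu$ such that $J(\mu)\ge b+\epsilon$ and $D_{b,\mu}\ge\epsilon w_b$ on all of $\R$.
\end{lemma}

\begin{proof}
Write $D_\mu=D_{b,\mu}$ and $w=w_b$. Some number above $b$ is admissible, so there is a probability measure $\mu_0$ with $J(\mu_0)>b$ and $D_{\mu_0}\ge0$ on $[0,\infty)$. In particular, $\tau>0$.

\emph{Step 1: negative $r$.} Let $\mu$ be a finite positive measure with $D_\mu\ge0$ on $[0,\infty)$. Since $h_\mu(-s)\le2h_\mu(0)-h_\mu(s)$, for $r\ge0$ we have
\begin{align*}
D_\mu(-r)&=\int_0^r\big(e^{s/b}h_\mu(0)-e^{-s}h_\mu(-s)\big)ds\\
&\ge\int_0^re^{-2s}D_\mu'(s)\,ds+h_\mu(0)\int_0^r\big(e^{s/b}-2e^{-s}+e^{-2s-s/b}\big)ds .
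\end{align*}
The first integral is non-negative, by integration by parts. The integrand of the second is a square. So $D_\mu\ge0$ on $\R$.

Call a positive measure $\mu$ \emph{$\eta$-feasible} if $\|\mu-\mu_0\|\le\eta$ and $D_\mu\ge-\eta w$ on $[0,\infty)$. For such $\mu$, the above applies to $\mu+\eta\delta_0$, and hence $D_{\mu+2\eta\delta_0}\ge\eta w$ on $\R$. For small $\eta$, the normalisation of $\mu+2\eta\delta_0$ also has $J>b$. It therefore suffices to find compactly supported $\eta$-feasible measures for every $\eta>0$.

\emph{Step 2: tails that can be deleted.} From now on $r\ge0$. Put
\[
\phi(x)=\tau(1-\cos x)+\sin x-x,\qquad
d_\sigma(r)=\int_0^r\big(h_\sigma(s)-h_\sigma(0)\big)ds=\int\frac{\phi(\omega r)}{\omega}\,d\sigma(\omega).
\]
For a signed measure $\sigma$, we have $D_\sigma(r)-d_\sigma(r)=\sigma(\R)w(r)+\int_0^r(e^s-1)(h_\sigma(s)-h_\sigma(0))\,ds$. With $C_1=3+\tau$, this gives
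\begin{equation}\label{eq:Dd}
|D_\sigma-d_\sigma|\le C_1\|\sigma\|\,w .
\end{equation}
Also $\phi(\omega r)/\omega\le\tau\omega_+r^2/2\le\tau\omega_+w(r)$, where $\omega_+=\max\{\omega,0\}$. Thus $D_\sigma\le w\int(C_1+\tau\omega_+)\,d\sigma$ for $\sigma\ge0$. It follows that a sufficiently remote negative tail can be deleted with an arbitrarily small increase of $\eta$. The same is true of the positive tail if $\int\omega_+\,d\mu<\infty$.

It remains to prove the following claim. If $\mu$ is $\eta$-feasible, has support bounded below, and has $\int\omega\,d\mu=\infty$, then some $2\eta$-feasible measure has a finite first moment.

\emph{Step 3: a substitute for high frequencies.} The derivative $\phi'(x)=2\sin\frac x2\,(\tau\cos\frac x2-\sin\frac x2)$ changes sign once on $(0,2\pi)$, from positive to negative, and $\phi(2\pi)<0$. So there is $\bar x\in(0,2\pi)$ with $\phi\ge0$ on $[0,\bar x]$ and $\phi\le0$ on $[\bar x,2\pi]$. Moreover, $\phi(x)\le\tau+\sqrt{1+\tau^2}-x$ for all $x$. We show that some positive measure $\nu$, with mass at most $1$ and finite first moment, satisfies
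\begin{equation}\label{eq:sweep}
d_\nu(r)\ge0\quad(0\le r\le1),\qquad d_\nu(r)\ge\frac{\phi(\omega r)}{\omega}\quad(r\ge1,\ \omega\ge\bar x).
\end{equation}
If $\tau\le3$, then $\tau+\sqrt{1+\tau^2}<2\pi$. Hence $\phi\le0$ on $[\bar x,\infty)$, and $\nu=0$ works.

If $\tau>3$, then $\phi(4)>3(1.65)-0.76-4>0$, so $\bar x>4$. Take $d\nu=\omega e^{-\omega}d\omega$ on $(0,\infty)$. Then
\[
d_\nu(r)=\frac{\tau r^2+r}{1+r^2}-r=\frac{r^2(\tau-r)}{1+r^2},
\]
which is non-negative on $[0,1]$. For $r\ge1$ and $\omega\ge\bar x$,
\[
d_\nu(r)+r\ge\frac{\tau r^2+1}{1+r^2}\ge\frac{\tau+1}2\ge\frac{\tau+\sqrt{1+\tau^2}}{4}\ge\frac{\phi(\omega r)}\omega+r .
\]

\emph{Step 4: proof of the claim.} Choose $\Omega>0$ so large that the restriction $\mu'$ of $\mu$ to $(-\infty,\Omega]$ has $\int\omega\,d\mu'>0$ and $\|\mu-\mu'\|\le\eta/(2C_1)$. Then $D_{\mu'}(0)=D_{\mu'}'(0)=0$ and
\[
D_{\mu'}''(0)=(1+1/b)\mu'(\R)+\tau\int\omega\,d\mu'>0 .
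\]
Hence $D_{\mu'}\ge0$ on $[0,r_0]$ for some $r_0\in(0,\bar x/\Omega)$. Let $\nu_0$ be the image of $\nu$ under $\omega\mapsto\omega/r_0$, and define
\[
\tilde\mu=\mu|_{(-\infty,\bar x/r_0]}+\mu\big((\bar x/r_0,\infty)\big)\,\nu_0 .
\]
This measure has a finite first moment, and $\|\tilde\mu-\mu\|\le\eta/C_1$.

For $r\ge r_0$, the rescaled form of \eqref{eq:sweep} gives $d_{\tilde\mu}\ge d_\mu$. By \eqref{eq:Dd}, $D_{\tilde\mu}\ge D_\mu-\eta w\ge-2\eta w$ there. For $r\le r_0$, consider the positive measure $\sigma=\tilde\mu-\mu'$. It has $d_\sigma(r)\ge0$, by \eqref{eq:sweep} and because $\phi\ge0$ on $[0,\bar x]$. Its mass is at most $\eta/(2C_1)$. By \eqref{eq:Dd}, $D_{\tilde\mu}=D_{\mu'}+D_\sigma\ge-\eta w$ there. So $\tilde\mu$ is $2\eta$-feasible.
\end{proof}

The last lemma turns such a measure into an exact trajectory of \eqref{eq:sys}.

\begin{lemma}\label{lem:real}
Let $K+K^\top>0$ and $\tau=\tan\theta(K)$. Let $b,\epsilon,\Omega>0$ and $\beta=1/(1+2b)$. There are constants $T,C\ge1$, depending only on $b,\epsilon,\Omega,L$ and \eqref{eq:sys}, with the following property. Let $N$ be a positive integer or $\infty$, and let $\mu$ be a probability measure on $[-\Omega,\Omega]$ with
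\[
J(\mu)\ge b+\epsilon,\qquad D_{b,\mu}(r)\ge\epsilon w_b(r)\quad\text{for }|r|\le\log(1+N).
\]
Then there is a trajectory over the real Hilbert space $L^2(\mu;\C)$ such that $|x_0|+|\xi_0|\le C$ and, for all integers $0\le k\le N$,
\[
f(y_k)\ge\tfrac12(T+k)^{-\beta},\qquad |y_k|\ge(T+k)^{(1-\beta)/2}/C .
\]
\end{lemma}

\begin{proof}
Put $a=(1-\beta)/2=b\beta$ and $\zeta(\omega)=a(1+j\omega)$. Since $K$ is real, there is $v\in\C^p$ with $v^*Kv=1-j\tau$. For $t>0$ define two elements of $L^2(\mu;\C)^p$ by
\[
U(t)=-v\,t^{\zeta-1},\qquad X(t)=Kv\,t^{\zeta}/\zeta .
\]
Then $X'=-KU$ and $|X(t)|\ge t^a/C$. For $0\le i\le3$, the $i$th derivative of $X$ is $O(t^{a-i})$. Here and below, constants are independent of $\mu$, $N$ and $T$. Direct computation gives
\[
\ip{U(t)}{X(t)}=t^{-\beta}J(\mu)/a,\qquad
\ip{U(t)}{X'(s)}=-(ts)^{a-1}h_\mu\big(a\log(s/t)\big).
\]
Let $T\ge1$, let $s,t\in[T,T+N]$, and put $r=a\log(s/t)$. Then $|r|\le\log(1+N)$. A change of variables and \eqref{eq:w} give
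\begin{equation}\label{eq:margin}
\int_t^s\ip{U(\sigma)-U(t)}{X'(\sigma)}\,d\sigma=\frac{t^{-\beta}}aD_{b,\mu}(r)
\ge\frac\epsilon\beta\big(s^{-\beta/2}-t^{-\beta/2}\big)^2 .
\end{equation}

Next we solve \eqref{eq:sys} with input $U$. The function $E(t)=X(t+1)-X(t)-X'(t)$ satisfies $E=O(t^{a-2})$ and $E'=O(t^{a-3})$. Let $\tilde U$ be $U$ times a fixed smooth cut-off that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. For $t\ge1$ put
\[
x(t)=X(t)+\sum_{i\ge0}E(t+i),\qquad \xi(t)=\sum_{i\ge0}A_s^iB_s\tilde U(t-1-i).
\]
Then $x(t+1)=x(t)-KU(t)$ and $\xi(t+1)=A_s\xi(t)+B_sU(t)$. Write
\[
Q:=x+C_s\xi-U/L=X+R .
\]
Since $A_s^i$ decays exponentially, $R=O(t^{a-1})$ and $R'=O(t^{a-2})$. Define
\[
F(t):=-\int_t^\infty\ip{U}{Q'}\,d\sigma=\frac{t^{-\beta}}\beta+O(t^{-\beta-1}).
\]
We also have $\ip{U(t)}{Q(t)}\ge(1/\beta+\epsilon/a)t^{-\beta}-O(t^{-\beta-1})$. So, if $T$ is large,
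\[
\tfrac12t^{-\beta}\le F(t)\le\ip{U(t)}{Q(t)}\qquad(t\ge T).
\]
Finally,
\[
F(s)-F(t)-\ip{U(t)}{Q(s)-Q(t)}=\int_t^s\ip{U(\sigma)-U(t)}{X'(\sigma)+R'(\sigma)}\,d\sigma .
\]
For $\sigma\ge T$, both $|U'(\sigma)|$ and $|R'(\sigma)|$ are at most $CT^{-1/2}\sigma^{-\beta/2-1}$. The contribution of $R'$ is therefore at most $CT^{-1}(s^{-\beta/2}-t^{-\beta/2})^2$ in absolute value. For large $T$, it is dominated by \eqref{eq:margin}.

Thus the family $(Q(t),U(t),F(t))$, $t\in[T,T+N]$, satisfies \eqref{eq:int}. Lemma~\ref{lem:int} gives $f\in\F_L$ with gradient $U(t)$ and value at least $F(t)$ at the point $x(t)+C_s\xi(t)$. The trajectory starting from $(x(T),\xi(T))$ therefore has state $(x(T+k),\xi(T+k))$ for $k\le N$. Since $x+C_s\xi=X+O(t^{a-1})$, the stated bounds follow once $T$ is fixed large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The equivalence follows from Lemmas~\ref{lem:energy} and \ref{lem:nec}. Assume from now on that (ii) holds.

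\emph{Upper bounds.} Let $0<\beta<\gamma$. By Lemma~\ref{lem:limit}, every trajectory has $\sum_k(k+1)^\beta|u_k|^2<\infty$. As $A_s$ is Schur stable, the same holds for $\xi_k$, and hence for $y_{k+1}-y_k$. Since $f(y_k)\to0$, convexity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:each}
f(y_N)\le\sum_{k\ge N}|u_k|\,|y_{k+1}-y_k|=O(N^{-\beta}),\qquad |y_N|=O(N^{(1-\beta)/2}).
\end{equation}
Suppose that $N^\beta\E_N$ were unbounded. For each $i\ge1$ there would be a time $N_i$ and a trajectory, with initial state of norm at most $1$, whose gap at time $N_i$ is at least $8^iN_i^{-\beta}$. Scale the $i$th trajectory by $2^{-i}$ and take the direct sum. The result has $f(y_{N_i})\ge2^iN_i^{-\beta}$ for all $i$, which contradicts \eqref{eq:each}. So $\E_N=O(N^{-\beta})$.

\emph{Lower bound for $K=K^\top$.} Here $\gamma=1$. Use \eqref{eq:mode} with $z_0=1-1/N$ and $N$ large, so that $g(z_0)=Nv^\top Kv+O(1)$. The initial state has norm $O(N)$ and $f(y_N)\ge N/C$. Scaling gives $\E_N\ge1/(CN)$.

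\emph{Lower bounds for $K\ne K^\top$.} Here $\gamma<1$ by Theorem~\ref{th:gamma}. Let $\beta\in(\gamma,1)$, so that $b=(1-\beta)/(2\beta)$ lies in $(0,b^\star)$. Take $\mu$ and $\epsilon$ from Lemma~\ref{lem:reg}. Lemma~\ref{lem:real} with $N=\infty$ gives a trajectory with $f(y_k)\ge k^{-\beta}/C$ and $|y_k|\ge k^{(1-\beta)/2}/C$ for all $k\ge1$. Do this for a sequence $\beta_i\downarrow\gamma$, scale the $i$th initial state to norm $2^{-i}$, and take the direct sum. Together with the upper bounds, this proves (b) and completes (a).

For (c) we may assume $\beta<1$, and we keep the same $\mu$ and $\epsilon$. Given $N\ge2$ and $\delta\in(0,1]$, round each frequency to the nearest multiple of $\delta/\log(1+N)$. The resulting measure $\mu_N$ has $O(\delta^{-1}\log N)$ atoms, all in a fixed bounded interval. It satisfies $|J(\mu_N)-J(\mu)|\le C\delta$ and
\[
|h_{\mu_N}(s)-h_\mu(s)|\le(1+\tau)\,\delta\min\{|s|,1\}\qquad\text{for }|s|\le\log(1+N).
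\]
By \eqref{eq:w}, we can fix $\delta$, independently of $N$, so that $\mu_N$ satisfies the hypotheses of Lemma~\ref{lem:real} with $\epsilon/2$. The space $L^2(\mu_N;\C)$ has real dimension $O(\log N)$. Scaling the resulting trajectory proves (c).
\end{proof}

\subsection{A multiplier characterisation}\label{sec:mult}

Each measure satisfying \eqref{eq:adm} bounds $\gamma$ from above. Bounds from below come from a frequency-domain inequality, and they lose nothing.

\begin{proposition}\label{prop:dual}
A number $b>0$ is not admissible for $\theta$ if and only if there are finitely many $r_i>0$ and $\lambda_i\ge0$ such that
\begin{equation}\label{eq:logfdi}
\sup_{\omega\in\R}\bigg\{\frac{\tau\omega-1}{1+\omega^2}+\sum_i\lambda_i\int_0^{r_i}\big(e^s(\cos\omega s+\tau\sin\omega s)-e^{-s/b}\big)ds\bigg\}<b .
\end{equation}
Consequently, $\gamma(\theta)$ is the supremum of $1/(1+2b)$ over all $b>0$ for which \eqref{eq:logfdi} is feasible.
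\end{proposition}

\begin{proof}
If \eqref{eq:logfdi} holds, integrating it shows that no probability measure satisfies \eqref{eq:adm}.

Conversely, consider the functions $\varphi_0(\omega)=J(\delta_\omega)-b$ and $\varphi_r(\omega)=D_{b,\delta_\omega}(r)$, $r>0$. They extend continuously to the compact space $\R\cup\{\infty\}$, and all are negative at $\infty$. Suppose that no finite non-negative combination of them is negative everywhere on this space. By the Hahn--Banach and Riesz theorems, some probability measure on $\R\cup\{\infty\}$ gives each of them a non-negative integral. Its restriction to $\R$ is then non-zero and has the same property. After normalisation it satisfies \eqref{eq:adm}, so $b$ is admissible.

If $b$ is not admissible, some combination is therefore negative everywhere. Its coefficient of $\varphi_0$ is positive, since $\varphi_r(0)=w_b(r)>0$ for $r>0$. Dividing by that coefficient gives \eqref{eq:logfdi}.
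\end{proof}

For fixed $b$ and $r_i$, condition \eqref{eq:logfdi} is a family of linear inequalities in the $\lambda_i$. These play the role of the taps of an anticausal Zames--Falb multiplier in logarithmic time. Using no taps gives the bound $\gamma\ge\cos\theta$. The strict inequality in \eqref{eq:bounds} says that taps improve on it whenever $\theta>0$.

\begin{proof}[Proof of Theorem~\ref{th:gamma}]
If $\tau=0$, then $J(\mu)<0$ for every probability measure, so $\gamma(0)=1$. Let $\tau>0$.

\emph{Lower bound.} The integrand of $J$ has maximum $\bar b=(\sqrt{1+\tau^2}-1)/2$. It attains this value only at $\omega_0=\tau/(2\bar b)$, and it vanishes at infinity. So $b^\star\le\bar b$. If equality held, measures satisfying \eqref{eq:adm} for $b\uparrow\bar b$ would converge weakly to $\delta_{\omega_0}$. This would give $\int_0^re^s(\cos\omega_0s+\tau\sin\omega_0s)\,ds\ge0$ for all $r\ge0$. But the integral is a constant plus $e^r$ times a non-zero sinusoid, so it takes negative values. Hence $\gamma>1/(1+2\bar b)=\cos\theta$.

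\emph{Upper bound.} Put
\[
S=\sqrt{1+2\tau^2/\pi},\qquad b=\frac{S-1}2,\qquad \lambda=\frac{S+1}{S-1}=1+\frac1b .
\]
We show that $b$ is admissible, which gives $\gamma\le1/S$. Let $\nu$ have density $\sqrt{2/(\pi\lambda)}\,e^{-\omega^2/(2\lambda)}$ on $(0,\infty)$. Then $\int\omega^2d\nu=\lambda$ and $\tau\int\omega\,d\nu=\tau\sqrt{2\lambda/\pi}=S+1$. The probability measure $d\mu=(1+\omega^2)\,d\nu/(1+\lambda)$ thus has $J(\mu)=S/(1+\lambda)=b$.

Let $h=h_\nu$. Integration by parts in $\omega$ gives
\[
h'(r)=S+1-\lambda r\,h(r),\qquad h(0)=1 .
\]
Since $(1+\lambda)h_\mu=h-h''$, we obtain
\[
(1+\lambda)D_{b,\mu}(r)=e^r\big(h(r)-h'(r)+Se^{-\lambda r}\big)=e^r(1+\lambda r)\big(h(r)-g(r)\big),
\]
where $g(r)=(S+1-Se^{-\lambda r})/(1+\lambda r)$. Write $z=\lambda r\ge0$. Using $(2+z)e^{-z}\le2$, we find
\begin{align*}
(1+z)^2\big(S+1-zg(r)-g'(r)\big)&=(1+z)(S+1+Sze^{-z})-\lambda\big(S(2+z)e^{-z}-S-1\big)\\
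&\ge S+1-\lambda(S-1)=0 .
\end{align*}
So $(h-g)'+\lambda r(h-g)\ge0$ on $[0,\infty)$, with $h(0)=g(0)$. Hence $h\ge g$ and $D_{b,\mu}\ge0$ there.

\emph{Monotonicity.} Let $\mu$ satisfy \eqref{eq:adm} for $\tau$, and let $\tau'>\tau$. Mix $\mu$ and its reflection with weights $(1+\tau/\tau')/2$ and $(1-\tau/\tau')/2$. The mixture has the same $h$ and $J$ for $\tau'$ as $\mu$ has for $\tau$. So $b^\star$ is non-decreasing.

\emph{Continuity.} Fix any $\theta\in[0,\pi/2)$. If $b>b^\star(\theta)$, then \eqref{eq:logfdi} is feasible. The expression in braces is affine in $\tau$ with bounded coefficients, so it remains feasible for nearby $\tau$. If $0<b<b^\star(\theta)$, take $\mu$ from Lemma~\ref{lem:reg}. Replacing $\tau$ by $\tau'$ changes $J(\mu)$ by at most $|\tau'-\tau|$, and $h_\mu(s)$ by at most $C|\tau'-\tau|\min\{|s|,1\}$. By \eqref{eq:w}, $b$ remains admissible for $\tau'$ near $\tau$. Thus $b^\star$ is continuous.
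\end{proof}

\subsection{Illustrative examples}\label{sec:ex}

We first record two situations in which the conditions of Theorem~\ref{th:main} need no multiplier search.

\begin{corollary}\label{cor:easy}
Conclusions \textup{(a)--(c)} of Theorem~\ref{th:main} hold in each of the following cases:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $K+K^\top>0$ and $L$ is sufficiently small, depending on \eqref{eq:sys};
\item the loop is $x_{k+1}=x_k-K\nabla f(x_k)$ and $K+K^\top>LK^\top K$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (1), the loop is robustly convergent by Lemma~\ref{lem:energy}. In case (2), take $M(z)=1-z^{-1}$. For $z\in\T$,
\[
-\He\big(M(G-I/L)\big)=K+K^\top-LK^\top K+L^{-1}\big(LK+(z-1)I\big)^*\big(LK+(z-1)I\big)>0 . \qedhere
\]
\end{proof}

\begin{example}\label{ex:rot}
Consider $x_{k+1}=x_k-K\nabla f(x_k)$ on $\Hs^2$, with
\[
K=\alpha\begin{bmatrix}1&\tau\\-\tau&1\end{bmatrix},\qquad \tau>0,\qquad 0<\alpha L(1+\tau^2)<2 .
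\]
This is a descent method. Corollary~\ref{cor:easy} applies with $\theta=\arctan\tau$. For $\tau=1$, Theorem~\ref{th:gamma} gives $0.707<\gamma<0.782$. However small the step size $\alpha$ is, the worst-case gap eventually exceeds $N^{-0.782}$, and some trajectory has $|x_k|\ge k^{0.109}$ for all large $k$.

Two decoupled nonlinearities suffice here. In the proof of Lemma~\ref{lem:real}, take $v=(1,-j)^\top/\sqrt{2\alpha}$, which is an eigenvector of $K$. The second components of $U$ and $Q$ are then $-j$ times the first. So each channel satisfies \eqref{eq:int} on its own, with $F/2$ in place of $F$. The potential can therefore be taken of the form $f_1(y^1)+f_2(y^2)$.
\end{example}

\begin{example}
Add momentum and delay:
\[
y_{k+1}=y_k+c\,(y_k-y_{k-1})-K_0\nabla f(y_{k-l}),
\]
where $|c|<1$, $l\ge0$ is an integer, and $K_0+K_0^\top>0$. Then $G(z)=-K_0z^{1-l}/((z-1)(z-c))$, so $K=K_0/(1-c)$ and $\theta(K)=\theta(K_0)$. The parameters $c$ and $l$ enter the test \eqref{eq:fdi}, which is passed for small $L$. Whenever it is passed, the exponent is $\gamma(\theta(K_0))$. Thus no constant momentum coefficient recovers the $1/N$ rate when $K_0\ne K_0^\top$.
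\end{example}

\section{Conclusion}\label{sec:con}

We determined the dimension-free convergence exponent of Lurye systems whose linear part is stable apart from a simple pole at $z=1$, and whose nonlinearity is the gradient of a smooth convex potential with a minimiser. Given $K+K^\top>0$, a Zames--Falb inequality decides whether the loop converges. The exponent then depends only on the largest phase of $K$, and multipliers in logarithmic time characterise it exactly. This answers, for that class, the question on sub-exponential weightings raised in \cite{SZK22}. We have not found a closed form for $\gamma$, removed the factor $N^{o(1)}$, or determined the worst case in a fixed finite dimension. Poles elsewhere on the unit circle also remain to be treated.

\end{document}
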